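\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\MM}{{\tt M}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Resolution Lower Bounds for Modular Translations of
Pseudo-Boolean Constraints to CNF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Resolution Lower Bounds for Modular Translations}
\institute{}
\maketitle

\begin{abstract}
A linear equation over Boolean variables can be translated to CNF by reducing it
modulo many small numbers and translating each congruence separately. We ask
whether a clause-learning solver can efficiently recover from these residues the
magnitude of a sum, or its remainder modulo a new number. In general it cannot.

Take any inequality with a $B$-bit bound, and apply the divide-and-conquer
translation of Aavani, Mitchell and Ternovska, with residue variables only and
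with small coprime prime-power moduli whose product has $O(B)$ bits. Then
\emph{every} violating total assignment takes $2^{\Omega(B^{1/3}/\log B)}$
resolution steps to refute. For the dynamic programming translation with a
near-minimal set of small moduli, we prove the bound $A^{\Omega(1/\log n)}$ for
almost all choices of $n$ coefficients up to $A$, where
$\log^2n\le\log A\le\sqrt n$. For that translation we also show that adding a
small prime power to a set of small moduli can give a superpolynomial speed-up
exactly when it does not divide their least common multiple.
\end{abstract}

\section{Introduction}

A Pseudo-Boolean constraint (PB-constraint) compares a weighted sum of Boolean
variables with an integer. Aavani, Mitchell and Ternovska \cite{AMT} translate
it to CNF in two steps. First, an inequality $\sum a_ix_i<b$ with non-negative
coefficients is turned into the equation
\begin{equation}\label{slack}
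 \sum_{i=1}^n a_ix_i+\sum_{i=0}^{B}2^iy_i=b-1,\qquad B=\lfloor\log b\rfloor ,
\end{equation}
where the $y_i$ are new slack variables. Second, an equation is replaced by its
reductions modulo small numbers with a large least common multiple. Each of these
congruences, called a PBMod-constraint, is handed to a \emph{translation oracle},
such as dynamic programming (DP) or divide and conquer (DC).

The translation is correct because of the Chinese Remainder Theorem. That theorem
is not among the clauses, which raises the following question.
\begin{quote}
Can the solver undo the Chinese remaindering? Given the residues of a sum, can it
tell quickly that the sum is too large, or that it has the wrong remainder modulo
a number that was not chosen as a modulus?
\end{quote}
The analysis in \cite{AMT} concerns unit propagation. We allow arbitrary
resolution proofs, and hence clause learning under any heuristic. The answer is
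negative in three settings. In all of them the moduli are \emph{small}, meaning
polylogarithmic in their least common multiple $P$, as they are in \cite{AMT}.

The main result, Theorem~\ref{thm:every}, holds for every inequality. Suppose
that all the $x_i$ have been assigned and the inequality is violated. Any
translation that evaluates the inequality by a circuit detects this by unit
propagation. The DC translation needs $2^{\Omega(B^{1/3}/\log B)}$ resolution
steps. Here DC must be written over its residue variables alone, the moduli are
powers of distinct primes, and $P\le b^{O(1)}$. The same argument applies to the
random equations considered in \cite{AMT}, for coefficients of $n$ to
$n^{2-\varepsilon}$ bits (Theorem~\ref{thm:random}).

Theorem~\ref{thm:dp} covers both DP and DC, with or without Tseitin variables.
For almost all choices of $n$ coefficients up to $A$, where
$\log^2 n\le\log A\le\sqrt n$ and $A\le P\le n^{O(1)}A$, no right-hand side can
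be refuted in fewer than $A^{\Omega(1/\log n)}$ steps. This includes right-hand
sides that exceed the sum of all the coefficients.

Theorem~\ref{thm:oracle} covers every set of small moduli and every oracle that
ignores zero terms. It constructs an equation on which one wrong decision is
absurd both by magnitude and by divisibility, but takes $2^{\Omega(n)}$ steps to
refute.

Section~2 contains the definitions and Section~3 the tools. The lower bounds are
proved in Section~4 and compared with earlier work in Section~5. Section~6 gives
an upper bound for DP and determines when an additional prime-power modulus
helps.

\section{Background}

\subsection{Notations}
Logarithms are to base 2. We write $(1\pm\eta)z$ for a number between
$(1-\eta)z$ and $(1+\eta)z$. Asymptotic statements are made for sufficiently
large values of the parameters. In the theorems, the implied constants depend
only on the fixed numbers $\theta\ge1$ and $\varepsilon>0$.

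\subsection{Modular Translation}
Let $Q$ be an equation $\sum a_ix_i=b$, whose variables we call \emph{inputs},
and let $Q[M]$ be its reduction modulo $M$. An oracle turns $Q[M]$ into a set of
clauses $F_M$, in which we include the unit clause asserting the output variable.
An assignment to the inputs extends to a model of $F_M$ iff it solves $Q[M]$. For
a set $\MM$ of moduli, the \emph{modular translation} is
$F=\bigcup_{M\in\MM}F_M$, where different moduli use different auxiliary
variables. This is the formula of \cite[Theorem~1]{AMT} with its output set to
true.

Throughout, $P=\mathrm{lcm}(\MM)$ and $\mu=\max\MM$. We call $\MM$
\emph{$\theta$-small} if $\mu\le(\log P)^\theta$. The three sets proposed in
\cite{AMT} are 3-small. Two of them, ${\tt M^P}$ and ${\tt M^{PP}}$, consist of
powers of distinct primes. If these are collected just until their product
exceeds the sum $S$ of the coefficients, then $S<P\le\mu S$.

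\subsection{Translation Oracles}
The \emph{DP translation} has variables $D^M_{i,r}$, saying that the first $i$
terms sum to $r$ modulo $M$. We use the clauses of \cite[Sect.~4.1]{AMT}. They
say that each prefix has exactly one residue, that the empty prefix has
residue~0, and that, given $x_i$, each of the residues at $i-1$ and $i$
determines the other.

The \emph{DC translation} splits the list of terms recursively into two halves,
whose lengths differ by at most one. For each node $w$ of the resulting tree,
$D^M_{w,r}$ says that the terms below $w$ sum to $r$ modulo $M$. At a leaf this
is a constant or an input literal. We call the translation \emph{plain} if it has
no other auxiliary variables, and every clause except the output clause is a
consequence of the following statement for a single node $w$ and a single
modulus: $w$ and its children have exactly one residue each, and the residue of
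$w$ is the sum of those of its children. For example, one may use the clauses
$D^M_{w',r'}\land D^M_{w'',r''}\to D^M_{w,r'+r''}$, their analogues for
subtraction, and the exactly-one clauses.

An oracle is \emph{local} if each solution of $Q[M]$ can be extended to a model
of $F_M$ by values that depend only on the inputs whose coefficients are non-zero
modulo $M$. DP and DC are local. So is every oracle that begins by deleting the
zero terms, whatever the size of its output.

\subsection{Resolution}
The resolution rule derives $C_1\lor C_2$ from $C_1\lor y$ and $C_2\lor\lnot y$.
For a partial assignment $\alpha$ to the inputs, $\Res(F,\alpha)$ is the least
number of clauses in a derivation of the empty clause from $F$ and the unit
clauses of $\alpha$. It is $\infty$ if there is no such derivation. Fixing
further variables cannot increase it. Up to a polynomial factor, it is a lower
bound on the time a clause-learning solver needs to reject $\alpha$ \cite{BKS}.

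\section{Proposed Method}

We use two tools. A sieve lets us change a sum while respecting weak conditions
on all of its residues at once. A flow problem on an expander serves as a source
of hardness when there is room to embed one in the equation.

\subsection{A Sieve}

\begin{lemma}\label{lem:sieve}
Let ${\tt N}$ be a set of pairwise coprime integers in $[2,\mu]$, let
$\Lambda\ge1$, and let $m=\lceil10\Lambda\log\mu\rceil$. Let $Z$ be a random
integer such that, for every product $N$ of at most $m$ distinct members of
${\tt N}$, each residue modulo $N$ has probability $(1\pm\mu^{-10\Lambda})/N$.
For $M\in{\tt N}$ let $R_M\subseteq\ZZ_M$ be non-empty, put $\beta_M=1-|R_M|/M$,
and suppose that $\sum\beta_M\le\Lambda$. Then
\[
 \Pr[\,Z\bmod M\in R_M\text{ for all }M\in{\tt N}\,]=(1\pm0.1)\,\pi,
 \qquad \pi=\prod_M(1-\beta_M)>0 .
\]
\end{lemma}
\begin{proof}
We have $1-\beta_M\ge4^{-\beta_M}$ if $\beta_M\le1/2$, and $1-\beta_M\ge1/\mu$
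always. In both cases $1-\beta_M\ge\mu^{-2\beta_M}$, so $\pi\ge\mu^{-2\Lambda}$.

Let $E_j\le\Lambda^j/j!$ be the $j$-th elementary symmetric polynomial in the
$\beta_M$. For $j\le m$, the $j$-th inclusion--exclusion sum of the events
$Z\bmod M\notin R_M$ is $(1\pm\mu^{-10\Lambda})E_j$. For independent events of
probabilities $\beta_M$ it is $E_j$. Truncate both expansions before the $m$-th
term. By the Bonferroni inequalities, the probability in the lemma differs from
$\pi$ by at most $\mu^{-10\Lambda}e^{\Lambda}+3E_m$. Since
$E_m\le(e\Lambda/m)^m\le2^{-m}\le\mu^{-10\Lambda}$, this is at most
$\mu^{-8\Lambda}+3\mu^{-10\Lambda}<\pi/10$. \qed
\end{proof}

\subsection{Flows on an Expander}

Fix $k\ge1$. There is a $\Delta=\Delta(k)$ such that for every large $T$ some
simple $\Delta$-regular graph $H$ on $T$ vertices has at least $(2k+2)|Y|$ edges
leaving each set $Y$ of at most $T/2$ vertices \cite{Bol}. Orient the edges
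arbitrarily and pick a vertex $v_0$. A \emph{flow} gives each edge $e$ a value
$f_e\in\{-1,0,1\}$. A vertex is \emph{balanced} if its inflow minus its outflow
is 1 in the case of $v_0$, and 0 otherwise.

A \emph{patch on $W$} assigns values to the edges incident with the vertex set
$W$ so that all vertices of $W$ are balanced. A patch \emph{contains} its
restrictions to subsets of $W$. Two patches \emph{conflict} if they differ on a
common edge.

\begin{definition}
A \emph{$k$-interpretation} of a CNF in $H$ gives each variable $y$ a
\emph{support} $W_y$ of at most $k$ vertices, and a truth value for each patch on
$W_y$. For every clause there must be a set $W$ of at most $k(\Delta+1)$ vertices
such that each patch on $W$ satisfies some literal of the clause whose support
lies in $W$.
\end{definition}

\begin{lemma}\label{lem:flow}
If a CNF has a $k$-interpretation in $H$, then each of its resolution refutations
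has length $2^{\Omega(T)}$, where the constant depends only on $k$.
\end{lemma}
\begin{proof}
\emph{A random patch.} Mark each vertex with probability $1/2$ and give each edge
a uniform value, all independently. Let $W_0$ consist of the marked, balanced
vertices that have at most $k$ marked vertices within distance 2, themselves
included. Let $\rho$ be the resulting patch on $W_0$. Every vertex has at most
$k$ neighbours in $W_0$.

For a patch on a set $W$ with $|W|\le k$, consider the event that $W$ is marked,
that no other vertex within distance 2 of $W$ is marked, and that the edge values
agree with the patch. This event has probability $\Omega(1)$ and implies that
$\rho$ contains the patch. Such events are independent for sets at pairwise
distance more than~4.

\smallskip
\emph{Decision trees.} Our trees query vertices, and an answer is a patch on the
queried vertex. We consider only branches whose answers form a patch together
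with $\rho$. A tree \emph{decides} a family $\cF$ of patches if, on each branch,
this patch either contains a member of $\cF$ or conflicts with all members.

We claim that for all $j\le k$ and $\eta>0$ there is a $c>0$ such that any family
$\cF$ of patches on at most $j$ vertices is decided in depth $\eta T$, except
with probability $2^{-cT}$. This is trivial if $j=0$ or if $\cF$ contains the
empty patch. Otherwise let $c'$ be the constant for $j-1$ and $\eta/2$. Choose
$\eta'>0$ with $k\eta'\le\eta/2$ and $3^{\Delta k\eta'}\le2^{c'/2}$, and take a
maximal subfamily of $\cF$ with disjoint vertex sets.

If the subfamily has at least $\eta'T$ members, then $\Omega(T)$ of them are at
pairwise distance more than 4. So $\rho$ contains one of them, except with
probability $2^{-\Omega(T)}$. If it has fewer, the union $K$ of their vertex sets
has size at most $k\eta'T$ and meets every member of $\cF$. For a patch $\tau$ on
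$K$, form $\cF_\tau$ by taking the members that do not conflict with $\tau$ and
restricting them to their vertices outside $K$. By induction, all of the at most
$3^{\Delta|K|}$ families $\cF_\tau$ are decided in depth $\eta T/2$, except with
probability $2^{-c'T/2}$. Querying $K$ and then following the tree for $\cF_\tau$
decides $\cF$. This proves the claim.

\smallskip
\emph{Good patches.} Let $\tau$ be a patch on $W_0\cup W$ that contains $\rho$,
where $W\cap W_0=\emptyset$. Its \emph{size} is $|W|$. It is \emph{good} if it
can be extended to any set $X$ of at most $T/2$ further vertices. A restriction
of a good patch is good, provided it still contains $\rho$.

By the max-flow min-cut theorem, $\tau$ extends to $X$ iff for every
$Y\subseteq X$ the net inflow that $Y$ still requires is, in absolute value, at
most the number of unassigned edges leaving $Y$. The number $g$ of assigned edges
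at $Y$ is at most $k|Y|+\Delta|W|$. The requirement is at most $g+1$, and at
least $(2k+2)|Y|-g$ unassigned edges leave $Y$. So the condition can fail only if
$0<|Y|\le\Delta|W|$. In particular $\rho$ is good.

Put $\eta_0=1/(4\Delta3^\Delta)$. A good patch $\tau$ of size less than $\eta_0T$
has a good extension to any vertex $v$. Otherwise, each of its at most $3^\Delta$
extensions to $v$ fails to extend to some set of at most $\Delta(|W|+1)$
vertices. Then $\tau$ does not extend to the union of these sets with $\{v\}$,
which has at most $T/2$ vertices.

\smallskip
\emph{Walking through a refutation.} For a clause $C$, let $\cF_C$ consist of the
patches on the support of a literal of $C$ that satisfy this literal. Suppose a
refutation has fewer than $2^{cT}$ clauses, with $c$ given by the claim for $j=k$
and $\eta=\eta_0/4$. Fix $\rho$ so that every $\cF_C$ is decided in depth
$\eta T$. We move from the empty clause to an initial clause, keeping a good
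patch of size at most $\eta T$ that conflicts with all of $\cF_C$ for the current
clause $C$. We start with $\rho$.

Let $C$ come from $C_1\lor y$ and $C_2\lor\lnot y$. Extend the patch, keeping it
good, to $W_y$ and along the trees of both premises. Its size stays below
$\eta_0T$. Say that it makes $y$ false. Then it contains no member of
$\cF_{C_1\lor y}$, so its branch in that tree, together with $\rho$, conflicts
with all members. Keep only this part and move to $C_1\lor y$. At an initial
clause $C$, extend the patch to the set $W$ of the definition. It now contains a
member of $\cF_C$, a contradiction. \qed
\end{proof}

\subsection{Storing a Flow in the Residues}

\begin{lemma}\label{lem:store}
Let $\MM$ be $\theta$-small with $P$ large, let $N_0\ge2$, and let $H$ have
$T\le\log P/(2\log(N_0\mu))$ vertices. There are divisors $N_v\ge N_0$ of $P$,
one for each vertex, and sets $W_M$ of at most $2\theta$ vertices, one for each
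modulus, with the following property. Let $\omega_v$ be any multiple of $P/N_v$,
and put $\omega_e=\omega_v-\omega_u$ for an edge $e$ from $u$ to $v$. Then
\begin{enumerate}
\item $\omega_e\equiv0\pmod M$ unless $e$ is incident with $W_M$;
\item $\sum_e\omega_ef_e\equiv\omega_{v_0}\pmod M$ for every flow $f$ that
balances $W_M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each maximal prime power dividing $P$ is at most $\mu$. Those whose prime is less
than $\sqrt{\log P}$ have product at most $\mu^{\sqrt{\log P}}\le\sqrt P$. From
the others we can therefore form greedily $T$ disjoint groups with products
$N_v\in[N_0,N_0\mu)$. Let $W_M=\{v:\gcd(M,N_v)>1\}$. Since
$M\le(\log P)^\theta$, we have $|W_M|\le2\theta$. If $v\notin W_M$, then $M$
divides $P/N_v$ and hence $\omega_v$. This gives item~1. It also gives item~2,
because $\sum_e\omega_ef_e$ is the sum over $v$ of $\omega_v$ times the net
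inflow of $v$. \qed
\end{proof}

\section{Lower Bounds for Modular Translations}

\subsection{Translation Using DC}

For a node $I$ and an assignment $u$ to the inputs below it, let $s(u)$ be the
sum of the corresponding terms. Call $I$ \emph{$\kappa$-uniform} if, for uniform
$u$ and every product $N\le2^\kappa$ of distinct moduli, $s(u)$ takes each
residue modulo $N$ with probability $(1\pm2^{-\kappa})/N$.

The proof below considers assignments in which just one addition in the tree may
be wrong. We first freeze the residues for a random set of moduli. After that, no
relevant clause of a short refutation says much about the other residues, and the
sieve lets us move the wrong addition without the clause noticing.

\begin{proposition}\label{prop:dc}
Let the moduli be pairwise coprime, let $F$ be a plain DC translation, and let
$T=2^d$ be large. Suppose that $\alpha$ assigns no input below the node $w^*$,
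and that $w^*$ has $2T$ descendants $d+1$ levels below it, all $\kappa$-uniform.
If
\begin{equation}\label{cond}
 1000\,d\,T\log^2\!\mu\,\log P\le\kappa^2 ,
\end{equation}
then $\Res(F,\alpha)>2^{T/200}$.
\end{proposition}
\begin{proof}
If $P\le2^\kappa$, uniformity gives a common solution of all the congruences, so
assume $P>2^\kappa$. Extend $\alpha$ to all inputs that are not below $w^*$.
Suppose that there is a refutation with at most $2^{T/200}$ clauses.

The descendants $d$ levels below $w^*$ are the \emph{blocks} $w_1,\dots,w_T$, and
their children are the \emph{halves}. The descendants $1$ to $d$ levels below
$w^*$ are the \emph{upper nodes}. Let $C$ be a clause. For an upper node $w$, let
$R_{M,w}\subseteq\ZZ_M$ be the set of residues of $w$ that falsify all literals
of $C$ on the variables $D^M_{w,r}$. The \emph{mass} of $C$ at $w$ is
\[
 \lambda_w=\sum_{M\in\MM}\bigl(1-|R_{M,w}|/M\bigr).
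\]
For a half $I$, let $U_I$ be the set of assignments to its inputs which, when the
subtree at $I$ is evaluated correctly, falsify all literals of $C$ on the inputs
and auxiliary variables of that subtree.

\smallskip
\emph{Step 1: a random restriction.} Make the following independent choices.
\begin{itemize}
\item Each modulus is a \emph{guard} with probability
$\gamma=\kappa/(20\log P)$. Let $G$ be the product of the guards.
\item Each half $I$ of $w_1,\dots,w_{T-1}$ gets a uniform \emph{default}
assignment $u_I$. Let $\Omega_I=\{u:s(u)\equiv s(u_I)\pmod G\}$.
\item Each of $w_1,\dots,w_{T-1}$ is \emph{live} or \emph{dead}, with equal
probability.
\end{itemize}
By Markov's inequality, $G\le2^{\kappa/2}$ with probability at least $0.9$. In
that case uniformity lets us choose a default for $w_T$ so that the defaults
solve $Q[G]$. The block $w_T$ is dead. With probability $1-o(1)$, at least $T/3$
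blocks are live.

Call a block $w_t$ with $t<T$ \emph{tight} for $C$ if
$|U_I\cap\Omega_I|<0.9|\Omega_I|$ for one of its halves. Given $G$ and the sets
$\Omega_I$, the defaults are independent and uniform in these sets. So each tight
block, independently with probability at least $1/20$, is dead and has a half
with $u_I\notin U_I$. The probability that $C$ has at least $T/6$ tight blocks
and that this happens to none of them is at most $e^{-T/120}$.

Now fix an upper node $w$ and a value $G\le2^{\kappa/2}$. If $w_T$ is not in the
subtree of $w$, take a half $I$ inside that subtree. Otherwise take a half $I$
outside it. Modulo $G$, the default sum of $w$ is $\pm s(u_I)$ plus a quantity
independent of $u_I$, so it takes each residue with probability at most $2/G$.
Average over the guards. The probability that $G\le2^{\kappa/2}$ and that the
default sum lies in $R_{M,w}$ for every guard $M$ is at most
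\[
 2\prod_{M\in\MM}\bigl(1-\gamma+\gamma|R_{M,w}|/M\bigr)\le2e^{-\gamma\lambda_w}.
\]

There are fewer than $2T$ upper nodes, and
$2^{T/200}(e^{-T/120}+4Te^{-T})=o(1)$. We can therefore fix an outcome in which
$G\le2^{\kappa/2}$, at least $T/3$ blocks are live, and each clause of the
refutation has the following property.
\begin{itemize}
\item[$(*)$] Suppose that $u_I\in U_I$ for all halves of dead blocks, and that
the default sum of $w$ lies in $R_{M,w}$ for all upper nodes $w$ and guards $M$.
Then fewer than $T/6$ blocks are tight, and $\lambda_w\le T/\gamma$ for all upper
nodes $w$.
\end{itemize}

\emph{Step 2: critical labellings.} A \emph{labelling} consists of values for the
inputs and a label $\sigma(w)\in\ZZ_P$ for each node of the tree, where a leaf is
labelled by the value of its term. It makes $D^M_{w,r}$ true iff
$\sigma(w)\equiv r\pmod M$. For a live block $w_t$, a labelling is
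\emph{$t$-critical} if
\begin{itemize}
\item it agrees with $\alpha$ and with the defaults of the dead blocks, and gives
each half $I$ of a live block an assignment in $\Omega_I$;
\item the label of each inner node other than $w_t$ is the sum of the labels of
its children;
\item the label of the root is the right-hand side of $Q$.
\end{itemize}
Such labellings exist for every live block. Take the correct sums, and add the
difference between the two sides of $Q$ to $w_t$ and its ancestors. Every
$t$-critical labelling has this form, and the difference is divisible by $G$. So,
modulo $G$, the label of each upper node is its default sum.

Let $\Crit(C)$ be the set of $t$ such that some $t$-critical labelling falsifies
$C$. If $\Crit(C)\ne\emptyset$, the hypothesis of $(*)$ holds, and hence so does
its conclusion.

\smallskip
\emph{Step 3: moving the wrong addition.} Let $C$ be a clause of the refutation.
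We show that if $t\in\Crit(C)$ and $w_t$ is not tight, then $t'\in\Crit(C)$ for
every other live block $w_{t'}$.

Let $\sigma$ be a $t$-critical labelling that falsifies $C$. Consider the paths
from $w_t$ and from $w_{t'}$ up to their lowest common ancestor, with that
ancestor excluded. They contain at most $2d$ nodes, all of them upper nodes. To
\emph{shift by} $\delta\in\ZZ_P$, add $\delta$ to the labels on the first path
and subtract it from those on the second. All additions except those at $w_t$ and
$w_{t'}$ remain correct.

Let $R_M$ be the set of residues of $\sigma(w_t)+\delta$ modulo $M$ for which the
shifted label of every node $w$ on the two paths lies in $R_{M,w}$. This set is
non-empty, as $\delta=0$ shows. By $(*)$,
\[
 \sum_M\bigl(1-|R_M|/M\bigr)\le\Lambda,\qquad\text{where }
 \Lambda=\frac{2dT}{\gamma}=\frac{40\,dT\log P}{\kappa}\ge1 .
\]
By (\ref{cond}), the number $m=\lceil10\Lambda\log\mu\rceil$ satisfies
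$m\log\mu\le11\Lambda\log^2\mu\le\kappa/2$.

Let $I'$ and $I''$ be the halves of $w_t$, and draw $u'\in\Omega_{I'}$ and
$u''\in\Omega_{I''}$ uniformly and independently. If $N$ is a product of at most
$m$ distinct non-guards, then $GN\le2^\kappa$. By uniformity modulo $GN$ and
modulo $G$, each of $s(u')$ and $s(u'')$ takes each residue modulo $N$ with
probability $(1\pm4\cdot2^{-\kappa})/N$. Moreover
$4\cdot2^{-\kappa}\le2^{-\kappa/2}\le\mu^{-10\Lambda}$.

Let $\mathcal E$ be the event that $s(u')+s(u'')$ lies in $R_M$ for every
non-guard $M$. By Lemma~\ref{lem:sieve}, $\mathcal E$ has probability
$(1\pm0.1)\pi$ conditional on any value of $u'$, and also conditional on any
value of $u''$, with the same $\pi>0$. Since $w_t$ is not tight,
\[
 \Pr[\mathcal E,\ u'\in U_{I'},\ u''\in U_{I''}]
 \ge0.9\pi-2\cdot0.1\cdot1.1\pi>0 .
\]
Take such a pair. Put it into the two halves, evaluate their subtrees correctly,
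and shift by $\delta=s(u')+s(u'')-\sigma(w_t)$. The addition at $w_t$ is now
correct, so the new labelling is $t'$-critical. The literals of $C$ in the two
halves are false by the choice of $u'$ and $u''$. Those on the two paths are
false by $\mathcal E$ for non-guards, and because $G$ divides $\delta$ for
guards. Nothing else has changed, so $t'\in\Crit(C)$.

\smallskip
\emph{Step 4: the contradiction.} By Step~3 and $(*)$, each set $\Crit(C)$ either
includes all live blocks or has fewer than $T/6$ elements. The empty clause is of
the first kind. Let $C$ be the earliest clause of this kind. It is not initial,
since $|\Crit(C)|\le1$ for the initial clauses of a plain translation. A
labelling that falsifies $C$ falsifies one of its two premises. Hence
$|\Crit(C)|<T/3$, although at least $T/3$ blocks are live. \qed
\end{proof}

\begin{theorem}\label{thm:every}
Let $\sum a_ix_i<b$ be any inequality with non-negative coefficients, and let $Q$
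be the equation (\ref{slack}), with the terms in the order shown. Let $\MM$ be a
$\theta$-small set of powers of distinct primes with $P\le b^\theta$, and let $F$
be a plain DC translation of $Q$. Then every total assignment $\alpha$ to
$x_1,\dots,x_n$ satisfies
\[
 \Res(F,\alpha)\ge2^{\Omega(B^{1/3}/\log B)} .
\]
\end{theorem}
\begin{proof}
We have $\log P=O(B)$ and $\log\mu=O(\log B)$. Let $2^h$ be the even modulus,
with $h=0$ if there is none. The variables $y_h,\dots,y_B$ occupy $B'=B+1-h$
consecutive leaves. Take the first level of the tree whose nodes all have at most
$B'/2$ leaves, and let $w^*$ be its node above the middle one of these variables.
Only these variables lie below $w^*$. The sizes of the nodes on a level differ by
at most one, so $w^*$ has at least $B'/4-1\ge B/5$ leaves.

Fix the slack variables that are not below $w^*$, choosing $y_0,\dots,y_{h-1}$ so
that $Q[2^h]$ holds. The remaining coefficients vanish modulo $2^h$. So we can
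satisfy the clauses of the even modulus by fixing its auxiliary variables, and
assume that all moduli are odd.

Let $T=2^d$ be the largest power of two below $cB^{1/3}/\log B$, for a small
constant $c$, and let $\kappa=B/(30T)$. Then (\ref{cond}) holds. A node $d+1$
levels below $w^*$ has $\ell\ge\lfloor B/(10T)\rfloor\ge2\kappa$ leaves. Its sum
is a power of two times a uniform integer in $[0,2^\ell)$. Modulo an odd
$N\le2^\kappa$, each residue has probability $(1\pm N2^{-\ell})/N$, so the node
is $\kappa$-uniform. Proposition~\ref{prop:dc} applies. \qed
\end{proof}

The sets ${\tt M^P}$ and ${\tt M^{PP}}$ satisfy the hypotheses whenever
$\sum a_i\le b^{O(1)}$.

\begin{example}
The inequality $bx<b$ says that $x$ is false. Setting $x$ to true in
(\ref{slack}) leaves $\sum2^iy_i=-1$. By Theorem~\ref{thm:every}, resolution
needs $2^{\Omega(B^{1/3}/\log B)}$ steps to conclude from the plain DC
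translation that a binary number is not $-1$.
\end{example}

\begin{theorem}\label{thm:random}
Let $a_1,\dots,a_n$ be independent and uniform in $\{1,\dots,A\}$, where
$n\le\log A\le n^{2-\varepsilon}$. With probability $1-o(1)$ the following holds
for every $b$ and every $\theta$-small set of pairwise coprime moduli with
$P\le A^\theta$. A plain DC translation $F$ of $\sum a_ix_i=b$ satisfies
\[
 \Res(F,\emptyset)\ge2^{\Omega((n^2/\log A)^{1/3}/\log n)} .
\]
\end{theorem}
\begin{proof}
Let $w^*$ be the root, let $T=2^d$ be the largest power of two below
$c(n^2/\log A)^{1/3}/\log n$, and let $\kappa=n/(20T)$. For small $c$,
(\ref{cond}) holds. Fix a node at depth $d+1$, an integer $N\le2^\kappa$ and a
residue $r$. The node has $\ell\ge6\kappa$ leaves.

Modulo $N$, the coefficients are within total variation distance $nN/A$ of
independent uniform residues. For uniform residues, the sums of distinct
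non-empty subsets are uniform and pairwise independent. By Chebyshev's
inequality, the number of subsets with sum $r$ is then
$(1\pm2^{-\kappa})2^\ell/N$, except with probability
$4N2^{2\kappa-\ell}\le4\cdot2^{-3\kappa}$. So the probability that some node at
this depth fails for some $N$ and $r$ is at most
$2T\,2^{2\kappa}(4\cdot2^{-3\kappa}+n2^\kappa/A)=o(1)$. Now apply
Proposition~\ref{prop:dc}. \qed
\end{proof}

In the random model of \cite[Sect.~6.2]{AMT}, $b$ is uniform in $\{1,\dots,nA\}$.
These equations then have no solution with probability at least $1-1/n$.

\subsection{Translation Using DP}

Here we embed a flow in a typical equation. A \emph{stretch} is an interval of
terms with a default assignment such that, for every integer $z$ with
$|z|\le A/5$, some assignment to the interval has sum equal to the default sum
plus $z$.

\begin{lemma}\label{lem:stretch}
Let $a_1,\dots,a_n$ be independent and uniform in $\{1,\dots,A\}$, where
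$\log^2n\le\log A\le\sqrt n$. With probability $1-o(1)$, there are
$\Omega(n/\log A)$ disjoint stretches.
\end{lemma}
The proof is given in Appendix~\ref{app}.

\begin{theorem}\label{thm:dp}
Let $a_1,\dots,a_n$ be as in Lemma~\ref{lem:stretch}. With probability $1-o(1)$
the following holds. Let $Q$ be any equation in which $a_1x_1,\dots,a_nx_n$ are
consecutive terms, and let $\alpha$ assign none of $x_1,\dots,x_n$. Let $\MM$ be
$\theta$-small with $A\le P\le n^\theta A$. Let $F$ be the DP or DC translation,
with or without Tseitin variables for the subformulas of its recurrence. Then
\[
 \Res(F,\alpha)\ge A^{\Omega(1/\log n)} .
\]
\end{theorem}
\begin{proof}
Let $k=\lceil2\theta\rceil+4$ and $N_0=10P/A$, and let $H$ have
$T=\lfloor c\log A/\log n\rfloor$ vertices. For small $c$, Lemma~\ref{lem:store}
applies. Since $T=o(n/\log A)$, Lemma~\ref{lem:stretch} provides a stretch for
each edge of $H$, and a spare one. Fix all inputs outside these stretches,
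consistently with $\alpha$.

Let $z_0$ be the right-hand side of $Q$ minus the value of its left-hand side
under the defaults. Let $\omega_v$ be a multiple of $P/N_v$ nearest to $z_0$.
Then $|\omega_v-z_0|\le A/20$ and $|\omega_e|\le A/10$. Fix the spare stretch so
that it adds $z_0-\omega_{v_0}$ to its default sum. For the stretch of an edge
$e$ and each value of $f_e$, choose an assignment that adds $\omega_ef_e$. A flow
now determines all the inputs, and $Q$ reads $\sum_e\omega_ef_e=\omega_{v_0}$.

We give each auxiliary variable its intended value and check that this is a
$k$-interpretation. An input in the stretch of $e$ has the tail of $e$ as its
support, and the other inputs have empty support. The residue modulo $M$ of an
interval has as its support $W_M$ together with the supports of the first and
last inputs of the interval. This suffices, by item~1 of Lemma~\ref{lem:store},
because each stretch that the interval contains completely contributes a constant
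plus $\omega_ef_e$.

In both translations, a step of the recurrence joins two adjacent intervals. Let
$W$ be the union of their supports, so that $|W|\le k$. We use $W$ as the support
of the Tseitin variables of this step. Then $W$ includes the supports of all
variables in the clauses of the step, and these clauses are true for every flow.
The output clause of $F_M$ is true when $W_M$ is balanced, by item~2 of
Lemma~\ref{lem:store}. The unit clauses of $\alpha$ are true as well.
Lemma~\ref{lem:flow} gives the bound $2^{\Omega(T)}$. \qed
\end{proof}

Since $Q$ may have further terms, the theorem also applies to inequalities in the
form (\ref{slack}). The bound holds even if the terms assigned by $\alpha$
already exceed the right-hand side.

\subsection{Translation Using Any Local Oracle}

\begin{theorem}\label{thm:oracle}
Let $\MM$ be $\theta$-small with $P$ large, and let $q\le(\log P)^\theta$ be a
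positive integer that does not divide $P$. There is an equation
\[
 bx_0+a_1x_1+\dots+a_nx_n=b,\qquad n=\Theta(\log P/\log\log P),
\]
whose coefficients are positive and have sum between $P/4$ and $P$, such that
\begin{enumerate}
\item $a_1+\dots+a_n<b$;
\item $q$ divides $a_1,\dots,a_n$ but not $b$;
\item for every local oracle, the translation satisfies
$\Res(F,\{\lnot x_0\})\ge2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k=\lceil2\theta\rceil$ and $N_0=(\log P)^{\theta+4}$. Let $H$ have the
vertices $1,\dots,T$, where $T=\lfloor c\log P/\log\log P\rfloor$, and orient
each edge towards its larger end. For small $c$, Lemma~\ref{lem:store} applies.
Put $g=qP/N_0$. The progression $P+q(P/N_v)\ZZ$ has step at most $g$, so it has
an element $\omega_v$ in $[P/3+vg,\,P/3+(v+1)g)$. Then $0<\omega_e\le Tg$, and
$q$ divides $\omega_e$.

For each edge take two inputs $x_e,x'_e$ with coefficient $\omega_e$, so that
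$n=\Delta T$. Let $b=\omega_{v_0}+\sum_e\omega_e$. The sum of these $n$
coefficients is at most $\Delta T^2g=o(P)$, and $b=(1/3+o(1))P$. Also
$b\equiv P\not\equiv0\pmod q$. This proves everything except item~3.

Interpret $x_0$ as false. Interpret $(x_e,x'_e)$ as $(0,0)$, $(1,0)$ or $(1,1)$
when $f_e$ is $-1$, $0$ or $1$, with the tail of $e$ as support. The equation
becomes $\sum_e\omega_ef_e=\omega_{v_0}$. By Lemma~\ref{lem:store}, a patch on
$W_M$ determines all inputs with a non-zero coefficient modulo $M$, and it solves
$Q[M]$ whatever the other inputs are. Give the auxiliary variables of $F_M$ the
support $W_M$ and the values provided by locality.

Consider a clause of $F_M$, which we may assume is not a tautology, and a patch
on $W_M$. The inputs of edges not incident with $W_M$ can be set so as to falsify
their literals, and the clause is still true. So one of its other literals is
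true. The support of that literal lies in the set formed by $W_M$ and its
neighbours, which has at most $k(\Delta+1)$ vertices. We have a
$k$-interpretation, and Lemma~\ref{lem:flow} applies. \qed
\end{proof}

\section{Previous Work}

We know of no earlier resolution lower bound for the modular translations.

\subsection{Propagation Strength}
It is shown in \cite{AMT} that unit propagation solves the modular translation of
exponentially many equations, and that an efficiently computable arc-consistent
encoding of all equations would imply $\mathrm{P}=\mathrm{coNP}$. Bessiere et
al.\ \cite{BKNW} derive unconditional limits on propagation from monotone circuit
lower bounds. These results do not restrict clause learning. They also give no
superpolynomial bound for inequalities, which have arc-consistent encodings of
polynomial size \cite{BBR}.

\subsection{Arithmetic in Proof Systems}
The unsatisfiability of $\sum2^iy_i=-1$ is the \emph{binary value principle} of
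Alekseev et al.\ \cite{AGHT}. Part and Tzameret \cite{PT} proved it exponentially
hard for resolution over linear equations with rational coefficients. In these
works the equation is itself an axiom, whereas Theorem~\ref{thm:every} concerns a
CNF.

Chew et al.\ \cite{CCSS} show that two opposite parity constraints are hard for
resolution when their variables are ordered randomly. In
Theorems~\ref{thm:every}--\ref{thm:dp} all the congruences use the same order.
Liew \cite{Liew} proves that associativity of multiplication is hard by embedding
a matching principle on an expander, with each wire a function of the edges at
one vertex, as in the functional encodings of \cite{ABRW}. The proofs of
Theorems~\ref{thm:dp} and~\ref{thm:oracle} are reductions of the same kind. The
proof of Proposition~\ref{prop:dc} is not a reduction. Nor does
Theorem~\ref{thm:every} follow by applying the size--width relation \cite{BW} to
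$F$: with ${\tt M^P}$ there are more than $B^2$ variables, and width $O(B)$
suffices for a refutation.

\subsection{Techniques}
Critical assignments are due to Haken \cite{Haken}, and their combination with
restrictions to Beame and Pitassi \cite{BP}. Dantchev and Riis \cite{DR} earlier
obtained exponential bounds for formulas whose width is only the square root of
their number of variables. Lemma~\ref{lem:sieve} is Brun's pure sieve, in the
form used for combinatorial rectangles in \cite{EGLNV}. Flow contradictions on
expanders appear in \cite{AR}, and the decision tree argument in
Lemma~\ref{lem:flow} adapts the switching lemma of Segerlind, Buss and
Impagliazzo \cite{SBI}. Lemma~\ref{lem:stretch} is a discrete version of an
argument of Lueker \cite{Lueker}.

\subsection{Summary}
Table~\ref{tab} lists the lower bounds. The moduli are small in every row.

\begin{table}
\caption{Resolution length of modular translations}\label{tab}
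\centering\footnotesize
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
Oracle & Constraints & Moduli & $\log\Res$ is $\Omega$ of\\
\hline
Plain DC & every inequality & coprime prime powers, & $B^{1/3}/\log B$\\
 & & $P\le b^{O(1)}$ & \\[2pt]
Plain DC & random, $n\le\log A\le n^{2-\varepsilon}$ & coprime, $P\le A^{O(1)}$ &
$(n^2/\log A)^{1/3}/\log n$\\[2pt]
DP, DC & random, $\log^2n\le\log A\le\sqrt n$ & $A\le P\le n^{O(1)}A$ &
$\log A/\log n$\\[2pt]
Any local & constructed & any & $n$\\
\hline
\end{tabular}
\end{table}

\section{Performance of Resolution on the DP Translation}

\subsection{An Upper Bound}
Resolution can always rebuild the table of all partial sums modulo $P$.

\begin{proposition}\label{prop:upper}
Let $F$ be the DP translation of an equation with $n$ terms. If $\Res(F,\alpha)$
is finite, then it is $O(n|\MM|P)$.
\end{proposition}
\begin{proof}
For each $r\in\ZZ_P$ that the first $i$ terms cannot attain under $\alpha$, we
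derive $C_{i,r}=\bigvee_M\lnot D^M_{i,r\bmod M}$ or a subclause of it. For $i=0$
a unit subclause is given. From $C_{i-1,r-a_i}$ we get $C_{i,r}\lor\lnot x_i$ in
$|\MM|$ steps, and from $C_{i-1,r}$ we get $C_{i,r}\lor x_i$. Resolve these two
clauses. If $\alpha$ assigns $x_i$, its unit clause takes the place of one of
them. Finally, $C_{n,b}$ contradicts the output clauses. \qed
\end{proof}

For the equations $\sum_{i\le n}a_ix_i=b$ of Theorem~\ref{thm:dp} this is
$A^{1+o(1)}$. So for DP the exponent in that theorem is optimal up to a factor
$O(\log n)$.

\subsection{Adding a Modulus}

\begin{corollary}
Consider the DP translation with a $\theta$-small set $\MM$, where $P$ is large,
and let $q\le(\log P)^\theta$ be a prime power.
\begin{enumerate}
\item If $q$ divides $P$, adding $q$ to $\MM$ decreases $\Res(F,\alpha)$ by at
most a factor $O(\mu^2)$, for every equation and every $\alpha$.
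\item Otherwise there are an equation with $n=\Theta(\log P/\log\log P)$ terms
and an $\alpha$ for which adding $q$ decreases it from $2^{\Omega(n)}$ to $O(n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $q$ divides some $M\in\MM$. In a refutation that uses $q$,
replace $D^q_{i,r}$ by the disjunction of the $D^M_{i,r'}$ with
$r'\equiv r\pmod q$, and $\lnot D^q_{i,r}$ by the disjunction of the other
$D^M_{i,r'}$. The image of a transition clause of $F_q$ is derived by resolving
an at-least-one clause of $F_M$ with at most $M$ transition clauses. The image of
any other clause of $F_q$ contains a clause of $F_M$. A step on $D^q_{i,r}$ is
simulated in $O(M^2)$ steps with the at-most-one clauses of $F_M$.

In the second case take the equation of Theorem~\ref{thm:oracle}, with $x_0$
false. The other coefficients vanish modulo $q$. So we can derive, in three steps
per term, that each prefix has residue 0 modulo $q$. This contradicts the output
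clause of $F_q$. \qed
\end{proof}

\section{Conclusion and Future Work}

The modular translations preserve the solutions of a constraint, but they can
hide its simplest consequences from resolution. With the plain DC oracle and the
moduli of Theorem~\ref{thm:every}, this happens at every violating total
assignment of every inequality with a large bound. The choice of moduli affects
the length of proofs as well as the size of the CNF: one logically redundant
modulus can give an exponential speed-up. The bounds are asymptotic, and we have
not optimized the constants.

We have not proved Theorems~\ref{thm:every} and~\ref{thm:random} for DP, or for
DC with Tseitin variables, although we expect them to hold. For those oracles,
what a clause says about one part of the sum can depend on the residues of
another part, and Step~3 of Proposition~\ref{prop:dc} does not control this. It
also remains open whether the exponent $1/3$ in Theorem~\ref{thm:every} can be
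raised to $1-o(1)$.

\appendix
\section{Lemma \ref{lem:stretch} (Proof)}\label{app}

Read the coefficients in consecutive pairs $(a,a')$. The default selects $a'$
alone. Selecting $a$ alone instead changes the sum by $a-a'$, which takes each
integer value of absolute value at most $A/2$ with probability at least $1/(2A)$.

Let $J$ be the set of integers of absolute value at most $A/4$, so that
$|J|\ge A/3$. Start with $\Sigma=\{0\}$, and at each pair replace $\Sigma$ by
$(\Sigma\cup(\Sigma+a-a'))\cap J$. Every element of $\Sigma$ is a change that the
pairs read so far can produce. When $\Sigma=J$ these pairs form a stretch, and we
start again with the next pair.

Let $\nu=|\Sigma|/|J|<1$. The next pair adds any given element of
$J\setminus\Sigma$ with probability at least $|\Sigma|/(2A)\ge\nu/6$. So the
expected increase of $\nu$ is at least $\nu(1-\nu)/6$. The increase never exceeds
$\min(\nu,1-\nu)\le2\nu(1-\nu)$. Hence, whatever has happened before, it is at
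least $\nu(1-\nu)/12$ with probability at least $1/24$. Call such a step a
success.

A success either completes the stretch or multiplies $\nu/(1-\nu)$ by at least
$13/12$. Within a stretch this ratio never decreases, and it lies between $1/|J|$
and $|J|$ until the stretch is complete. So each stretch uses $O(\log A)$
successes. The number of successes dominates a binomial variable with parameters
$\lfloor n/2\rfloor$ and $1/24$, and is therefore at least $n/100$ with
probability $1-o(1)$. This gives $\Omega(n/\log A)$ stretches. \qed

\end{document}
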